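\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\A{\boldsymbol A}
\def\B{\boldsymbol B}
\def\LL{\mathcal L}
\def\one{\boldsymbol 1}
\def\pa{\mathrm{pa}}
\def\Min{\mathrm{Min}}
\def\CRP{\mathrm{CRP}}

\title{Chinese Restaurant Networks: A Characterization of P\'olya Urns for Bayesian Multiview Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian multiview clustering requires a joint prior for several partitions of the same objects. The nonparametric priors in use that make these partitions dependent without nesting them rely on latent variables, and it has been asked whether this can be avoided. We classify the priors whose P\'olya urn uses only observed co-clustering counts. The number of views is arbitrary, and the only assumption is that two objects can be co-clustered in all views. Every such prior is a Chinese restaurant network: the views form a directed acyclic graph, and each view runs independent Chinese restaurant processes inside the cells of its parents. For two views this characterizes the enriched Dirichlet process. If the views are treated symmetrically, the partitions must be independent or identical. We then let the urn depend also on the numbers of clusters, and extend the Gnedin--Pitman classification of Gibbs partitions to multiview priors with full support. Here a dependent symmetric family does exist, but it always has finitely many clusters.
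\end{abstract}

\section{Introduction}

Studies often record several kinds of measurement on each subject, such as gene expression, clinical covariates and outcomes. Each kind of measurement, or \emph{view}, may group the subjects differently. A Bayesian analysis then needs a joint prior for $V$ partitions $C_1,\dots,C_V$ of the same objects, under which co-clustering in one view is informative about the others.

The available priors are of two types. The enriched Dirichlet process \citep{wade} has an explicit P\'olya urn, but forces one partition to refine the other. Consensus clustering \citep{lock}, temporal random partitions \citep{page} and the telescopic hierarchical Dirichlet process \citep{franzolini} allow clusters to cross, at the price of latent variables. \citet{dombowsky} introduced the product centered Dirichlet process and its partition law, CLIC. It treats the views symmetrically, and interpolates between independent and identical Chinese restaurant processes (CRPs). Its urn involves latent counts, and its marginally exchangeable partition probability function (MEPPF) is a sum over latent tables. These authors ask which other models have an MEPPF, and whether one can be obtained without data augmentation.

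For one partition, questions of this kind are settled by sufficientness postulates, which go back to \citet{johnson} and \citet{zabell}. If the probability of joining a cluster depends only on its size and on the sample size, the partition is a CRP \citep{regazzini,donnelly,lo}. If it may also depend on the number of clusters, one obtains the Gibbs partitions classified by \citet{gnedin}; see \citet{deblasi} and \citet{bacallado}. These theorems describe all the priors that are available at a given level of predictive simplicity.

In this article we prove their multiview counterparts. Our main result concerns urns in which the probability of a proposed allocation depends only on how many previous objects it would be co-clustered with in each set of views. We show that these are exactly the urns obtained by crossing and nesting CRPs along a directed acyclic graph. No graph or support condition is assumed. This matters because structural zeros turn out to be the only source of dependence, and a priori they can be intricate: the allowed configurations could be partial Latin squares, or one view could be a random coarsening of two others. The core of the proof shows that the zeros must be those of a distributive lattice. It follows that the two endpoints of CLIC are the only symmetric priors with such an urn. Our second result adds the numbers of clusters to the information available to the urn.

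To our knowledge, no such characterization has been published for several partitions. Sufficientness postulates have been developed for feature models \citep{camerlenghi}, measure-valued urns \citep{sariev} and similarity among the categories of one variable \citep{dimaio}; \citet{fortini} give a review. \citet{geiger} characterize the Dirichlet law on a finite table by parameter independence. Special cases of our networks are well known: chains give the enriched Dirichlet process and the nested CRP \citep{blei}. Their supports are analogues of the poset block structures of experimental design \citep{bailey}. Distributivity also arises in model theory, as the condition for amalgamating systems of equivalence relations \citep{braunfeld}. Here it is forced instead by the requirement that predictive probabilities sum to one.

The paper is organized as follows. Section \ref{sec:count} defines the networks and states the main theorem. Section \ref{sec:gibbs} treats Gibbs-type urns, and Section \ref{sec:disc} discusses extensions. The proofs of the theorems are in Appendix \ref{sec:proofs}.

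\section{Count Sufficient Urns}\label{sec:count}

\subsection{Multiview Partitions}

A \emph{configuration} on $[n]=\{1,\dots,n\}$ is a tuple $C=(C_1,\dots,C_V)$ of partitions of $[n]$. Its numbers of clusters are $K=(K_1,\dots,K_V)$. For $S\subseteq[V]$, the \emph{cross-partition} $C_S$ is the common refinement of the $C_v$, $v\in S$. Its blocks are called cells, and $C_\emptyset$ has the single cell $[n]$.

A \emph{multiview prior} is the law of $V$ random partitions of $\mathbb N$ that is invariant under permutations of the objects, applied to all views at once. Its MEPPF $\pi(C)$ is the probability that the restriction to $[n]$ equals $C$. The prior is \emph{discrete} if almost surely every cell of $C_{[V]}$ is infinite. This holds whenever the partitions record ties in a sample from a discrete mixing measure. The prior is \emph{symmetric} if it is also invariant under permutations of the views.

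A \emph{placement} of object $n+1$ is a tuple $x=(x_1,\dots,x_V)$, where $x_v$ is a cluster of $C_v$, or $x_v=\emptyset$ if the object opens a new cluster. We write $C+x$ for the resulting configuration. The \emph{counts} of $x$ are
\[
n_S(x)=\Big|\bigcap_{v\in S}x_v\Big|,\qquad S\subseteq[V],
\]
with $n_\emptyset(x)=n$. For two views these are the sample size, a row sum, a column sum and an entry of the contingency table. The prior is \emph{count sufficient} if, for some function $f$,
\begin{equation}\label{eq:post}
\frac{\pi(C+x)}{\pi(C)}=f\big(n_S(x):S\subseteq[V]\big)
\end{equation}
for all $C$ with $\pi(C)>0$ and all placements $x$. The function $f$ is arbitrary and may vanish.

\subsection{Chinese Restaurant Networks}

Order the views. Give each view $v$ a set $\pa(v)$ of earlier views and a concentration $\gamma_v\in[0,\infty)$. Given the earlier partitions, generate $C_v$ by splitting each cell of $C_{\pa(v)}$ according to an independent $\CRP(\gamma_v)$, where $\CRP(0)$ leaves the cell whole. We call the resulting prior a \emph{Chinese restaurant network}. Its urn is
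\begin{equation}\label{eq:urn}
\frac{\pi(C+x)}{\pi(C)}=\prod_{v=1}^V\frac{n_{\pa(v)\cup\{v\}}(x)+\gamma_v\,1\{x_v=\emptyset\}}{n_{\pa(v)}(x)+\gamma_v},
\end{equation}
where a factor $0/0$ is read as $1\{x_v=\emptyset\}$. Since $x_v=\emptyset$ exactly when $n_{\{v\}}(x)=0$, every network is count sufficient. Our main result is the converse.

\begin{theorem}\label{thm:main}
Consider a multiview prior under which two objects are co-clustered in every view with positive probability. It is count sufficient if and only if it is a Chinese restaurant network. In that case it is determined by its restriction to two objects.
\end{theorem}

The hypothesis holds for every discrete prior. It cannot simply be dropped. For example, let a fair coin decide which of two views has one cluster, the other consisting of singletons. This prior satisfies \eqref{eq:post}.

The proof studies the family $\LL$ of sets of views on which two objects can agree. We first show that $\LL$ is closed under intersection, and that \eqref{eq:post} factorizes over $\LL$. We then estimate in two ways the probability that a new object agrees with all its predecessors on exactly a given set. The two estimates are compatible only if $\LL$ is distributive, which produces a partial order on the views. Finally, the factors of the urn are rational functions, and their poles identify a view that can be summed out.

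\subsection{Consequences for Dependence}

\begin{corollary}\label{cor}
Let a count sufficient prior satisfy the hypothesis of Theorem \ref{thm:main}.
\begin{enumerate}
\item If $V=2$, then either the partitions are independent CRPs, or one is a CRP and the other splits its clusters by independent CRPs with a common concentration.
\item If there are no views $u\ne v$ such that $C_v$ almost surely refines $C_u$, then the partitions are independent CRPs.
\item If the prior is symmetric, then the partitions are either independent $\CRP(\gamma)$ partitions or $V$ copies of one $\CRP(\gamma)$ partition.
\end{enumerate}
\end{corollary}

The first statement lists the networks on two views. The second holds because a view refines each of its parents. For the third, if one view refines another, then by symmetry every view refines every other.

The second case of statement 1 is the partition law of the enriched Dirichlet process with a constant inner concentration. Its nesting is thus the only way in which two views can be dependent under \eqref{eq:post}. Statement 3 shows that no symmetric bridge between independent and identical partitions can be count sufficient.

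\section{Gibbs-Type Urns}\label{sec:gibbs}

Count sufficiency excludes the Pitman--Yor process, random concentration parameters and mixtures of finite mixtures. To include them, call a prior \emph{Gibbs sufficient} if \eqref{eq:post} holds with $f$ allowed to depend also on $K$.

Write $(a)^{(m)}=a(a+1)\cdots(a+m-1)$. An exchangeable partition is a \emph{Gibbs partition of index} $\sigma\in[-\infty,1)$ if its probability function is a function of $n$ and the number of clusters, multiplied by $\prod_B(1-\sigma)^{(|B|-1)}$. The product runs over clusters and is omitted when $\sigma=-\infty$ \citep{gnedin}.

We need one more building block. For a set $S$ of views and positive integers $(L_v)_{v\in S}$, draw a probability table on $\prod_{v\in S}[L_v]$ from the symmetric Dirichlet law with parameter $\varepsilon>0$ per entry. Then sample the labels of the objects independently from this table. We call the induced prior a \emph{Dirichlet table}. Its MEPPF is
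\begin{equation}\label{eq:table}
\frac{\prod_{v\in S}L_v(L_v-1)\cdots(L_v-K_v+1)}{(\varepsilon\prod_{v\in S}L_v)^{(n)}}\prod_{B\in C_S}(\varepsilon)^{(|B|)}.
\end{equation}

\begin{theorem}\label{thm:gibbs}
For a discrete multiview prior with $\pi(C)>0$ for all $C$, the following are equivalent.
\begin{enumerate}
\item[(a)] The prior is Gibbs sufficient.
\item[(b)] For some positive functions $a$ and $w_S$,
\begin{equation}\label{eq:gibbs}
\pi(C)=a(n,K)\prod_{\emptyset\ne S\subseteq[V]}\ \prod_{B\in C_S}w_S(|B|).
\end{equation}
\item[(c)] The views split into non-random groups that are independent given some $\sigma$-field $\mathcal T$. Given $\mathcal T$, a group of one view is a Gibbs partition, and a larger group is a Dirichlet table. The indices $\sigma$ and the parameters $\varepsilon$ are non-random.
\end{enumerate}
If these conditions hold and the prior is symmetric, then the groups can be taken to be the single views or the whole of $[V]$.
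\end{theorem}

The theorem gives one positive answer to the question of \citet{dombowsky}. Averaging \eqref{eq:table} over exchangeable random dimensions yields a symmetric and dependent MEPPF that needs no augmentation. It is a multiway version of the mixture of finite mixtures \citep{miller}, with urn
\[
\frac{\pi(C+x)}{\pi(C)}=\frac{a\{n+1,K(C+x)\}}{a(n,K)}\,\{n_{[V]}(x)+\varepsilon\}.
\]
Given the dimensions, it is the finite product centered Dirichlet process with uniform centering weights and $\rho=\varepsilon\prod_vL_v$. By Theorem \ref{thm:gibbs}, it is the only symmetric example apart from conditionally independent partitions.

The answer is negative when every view has infinitely many clusters, since Dirichlet tables are then excluded. For two views we can say this without assuming full support.

\begin{theorem}\label{thm:two}
Consider a discrete Gibbs sufficient prior on two views, each of which almost surely has infinitely many clusters. Then either almost surely one partition refines the other, or the two are conditionally independent Gibbs partitions.
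\end{theorem}

In the second case, the limiting frequency of each cell is the product of the frequencies of its two clusters. This holds almost surely under the prior, and hence under the posterior in a dominated model. No amount of data can then reveal an association between the clusterings. Under CLIC, every cell has positive frequency and the table almost surely does not have rank one. CLIC is therefore not Gibbs sufficient, and neither is any discrete prior with infinitely many clusters per view that shares these two properties.

\section{Discussion and Extensions}\label{sec:disc}

The results explain why nonparametric multiview priors are either nested or augmented. They also suggest where to put the latent variables, because networks are not closed under deleting a view. Take a latent $\CRP(\alpha)$ partition, and let each observed view split its clusters by independent $\CRP(\gamma)$ partitions. The observed prior is symmetric, with independent views at $\alpha=0$ and identical views at $\gamma=0$. One latent partition restores the urn \eqref{eq:urn}.

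Two extensions are not settled here. First, we have not classified Gibbs sufficient priors with structural zeros, including the nested case of Theorem \ref{thm:two}. Second, the enriched Pitman--Yor process \citep{rigon} has an urn that uses the number of subclusters of the proposed cluster. It is natural to ask whether such local numbers of clusters lead to a corresponding theory of Pitman--Yor networks.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Agreement Lists}

The \emph{agreement set} of two objects is the set of views in which they are co-clustered. The \emph{list} of a placement $x$ is $\A=(A_1,\dots,A_n)$, where $A_i$ is the agreement set of the new object with object $i$. Then $n_S(x)=n_S(\A):=\#\{i:A_i\supseteq S\}$. By inclusion--exclusion, the counts determine the list up to order. We may therefore write \eqref{eq:post} as $f(\A)$, where $f$ is symmetric and is defined on the lists that arise from configurations of positive probability. Its value at the empty list is $1$.

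Write $\A\cdot A$ for $\A$ with the set $A$ appended, $\A\cap A=(A_i\cap A)_i$, and $I^n=(I,\dots,I)$. Suppose two objects are added to a configuration $C$ with $\pi(C)>0$. Let their lists against $C$ be $\A$ and $\B$, and let their agreement set be $D$. By exchangeability,
\begin{equation}\label{eq:comm}
f(\A)\,f(\B\cdot D)=f(\B)\,f(\A\cdot D),
\end{equation}
where a product is read as zero if its first factor is zero.

\subsection{Proof of Theorem \ref{thm:main}}

Assume count sufficiency. Let $\LL$ be the family of agreement sets that have positive probability, so that $[V]\in\LL$. For $I\in\LL$ put $\varphi_I(n)=f(I^n)$. The agreement sets of object $1$ with objects $2,3,\dots$ form an exchangeable sequence. By de Finetti's theorem, the first $n$ of them all equal $I$ with positive probability. Hence $\varphi_I(n)$ is defined and positive.

\begin{lemma}\label{lem:cap}
The family $\LL$ is closed under intersection, and each $\varphi_I$ agrees with a rational function on $n\ge1$.
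\end{lemma}

\begin{proof}
Fix $I\in\LL$ and $m\ge1$. Let $C^{m,k}$ consist of $m$ objects that agree in all views, and $k$ \emph{petals}, each of which agrees with every other object exactly on $I$. Its probability is a product of values of $\varphi_{[V]}$ and $\varphi_I$, so it is positive. Each view in $I$ has one cluster. The \emph{core} of a placement is the set of views in $I$ where it joins that cluster. A placement \emph{touches} a petal if it joins that petal in a view outside $I$. At most $V$ petals are touched, and the agreement set with an untouched petal is the core.

Let $n=m+k$, and let a placement have list $\A$ and core $D\in\LL$. Apply \eqref{eq:comm} to it and to an additional untouched petal:
\[
f(\A)\,f(I^n\cdot D)=\varphi_I(n)\,f(\A\cdot D).
\]
The placement that is new outside $D$ has $\A=D^n$. This case gives $f(I^n\cdot D)=\varphi_I(n)\varphi_D(n+1)/\varphi_D(n)$. In general, therefore, $f(\A\cdot D)/\varphi_D(n+1)=f(\A)/\varphi_D(n)$, so this ratio does not depend on the number of untouched petals. Summing over the set of touched petals, the placements with core $D$ have total probability
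\[
Q_D(k)\,\varphi_D(m+k),\qquad Q_D(k)=\sum_{j=0}^Vq_{D,j}\binom kj ,\qquad k\ge0.
\]
Here $q_{D,j}\ge0$ depends also on $m$ and $I$. It is positive only if some placement of positive probability has core $D$ and touches $j$ petals. Moreover $q_{I,0}\ge1$.

If $k>V$, some petal is untouched, so only cores in $\LL$ can occur. Thus
\begin{equation}\label{eq:sun}
\sum_{D\in\LL,\ D\subseteq I}Q_D(k)\,\varphi_D(m+k)=1
\end{equation}
for $k>V$. Take $m=1$ and solve for $\varphi_I$. By induction on $|I|$, each $\varphi_I$ is rational on $n\ge V+2$.

Now take $m=V+2$. The left side of \eqref{eq:sun} is rational on $k\ge0$, so the identity holds at $k=0$. This says that, given $C^{m,0}$, the core of the next object lies in $\LL$ almost surely. For $R\in\LL$, the placement with list $R^m$ has positive probability and core $R\cap I$. Hence $R\cap I\in\LL$.

It follows that every core of positive probability lies in $\LL$, being the intersection of $I$ with an agreement set. So \eqref{eq:sun} holds for all $k\ge0$, and the induction with $m=1$ gives rationality on $n\ge1$.
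\end{proof}

In the rest of this subsection, sets indexing a sum or product belong to $\LL$.

\begin{lemma}\label{lem:prod}
A configuration has positive probability if and only if all its agreement sets lie in $\LL$. There are positive functions $\omega_S$, $S\in\LL$, rational on $m\ge1$ and with $\omega_S(0)=1$, such that
\begin{equation}\label{eq:prod}
f(\A)=\prod_S\omega_S\{n_S(\A)\}
\end{equation}
for every list with entries in $\LL$.
\end{lemma}

\begin{proof}
Suppose that $\omega_S(0),\dots,\omega_S(n-1)$ have been chosen so that \eqref{eq:prod} holds for lists of length less than $n$. Then all configurations of at most $n$ objects with agreement sets in $\LL$ have positive probability.

Given $A_1,\dots,A_n\in\LL$, take objects $a,b_1,\dots,b_n$, where $b_i$ is with $a$ in the views in $A_i$ and is a singleton in the others. The agreement set of $b_i$ and $b_j$ is $A_i\cap A_j\in\LL$, so $f(A_1,\dots,A_n)$ is defined. Put $\A=(A_1,\dots,A_{n-1})$ and $A=A_n$. Applying \eqref{eq:comm} to $a$ and $b_n$ gives
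\begin{equation}\label{eq:trace}
f(\A\cap A)\,f(\A\cdot A)=f(\A)\,f\{(\A\cap A)\cdot A\}.
\end{equation}
Each function $\omega_S\{n_S(\cdot)\}$ also satisfies \eqref{eq:trace}, as one checks separately for $S\subseteq A$ and $S\not\subseteq A$.

Set $\omega_S(n)=1$ provisionally, and let $r$ be $f$ divided by the right side of \eqref{eq:prod}. Since $r=1$ on shorter lists, \eqref{eq:trace} shows that $r(A_1,\dots,A_n)$ is unchanged when all entries are intersected with one of them. Using each entry in turn gives $r(A_1,\dots,A_n)=r(I^n)>0$, where $I=\bigcap_iA_i$. By M\"obius inversion on $\LL$, redefine $\omega_S(n)$ so that $\prod_{S\subseteq I}\omega_S(n)=r(I^n)$ for all $I\in\LL$. Since $n_S(A_1,\dots,A_n)=n$ exactly when $S\subseteq I$, this proves \eqref{eq:prod} for length $n$.

Rationality follows from Lemma \ref{lem:cap} and the identities $\varphi_I=\prod_{S\subseteq I}\omega_S$.
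\end{proof}

We next record the normalization of the urn on a larger family of configurations. Let $t=(t_A)_{A\in\LL}$ be nonnegative integers. In the \emph{star} with multiplicities $t$, each view has a central cluster. There are $t_A$ petals of type $A$, which lie in the central cluster in the views in $A$ and are singletons in the others. Put $m_S=\sum_{A\supseteq S}t_A$.

Let $R(x)$ be the set of views in which a placement $x$ joins the central cluster. Say that $x$ touches a petal of type $A$ if it joins that petal in a view outside $A$. Suppose that $R=R(x)\in\LL$. An untouched petal of type $A$ has agreement set $R\cap A\in\LL$ with $x$. For $S\subseteq R$ we have $n_S(x)=m_S$, while for $S\not\subseteq R$ only touched petals contribute to $n_S(x)$. So the probability of $x$ is $\prod_{S\subseteq R}\omega_S(m_S)$ times a factor that depends only on $R$ and on the agreement sets with the touched petals. Summing over placements gives
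\begin{equation}\label{eq:star}
\sum_RP_R(t)\prod_{S\subseteq R}\omega_S(m_S)=1.
\end{equation}
Here the $P_R$ are polynomials of degree at most $V$, nonnegative at nonnegative integer points, and $P_{[V]}=1$. The identity holds whenever all central clusters are nonempty and $R(x)\in\LL$ for every $x$ of positive probability. In particular it holds if $t_{[V]}\ge1$.

For $R\in\LL$, let $\Min(R)$ be the set of minimal members of $\{S\in\LL:S\not\subseteq R\}$, and let $d(R)=|\Min(R)|$.

\begin{lemma}\label{lem:dist}
For each $R\in\LL$, $\varphi_R(n)\asymp n^{-d(R)}$ as $n\to\infty$. The lattice $\LL$ is distributive.
\end{lemma}

\begin{proof}
We start with the upper bound. Take a star with $n$ petals of type $[V]$ and, for each $J\in\Min(R)$, a separate batch of $n$ petals of type $J\cap R$. The sets $J\setminus R$ are disjoint, because $J\cap J'\subseteq R$ for distinct $J,J'\in\Min(R)$ by minimality.

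Choose one petal from each batch. Let $x$ join the central clusters in $R$, join the petal chosen for $J$ in the views in $J\setminus R$, and be new elsewhere. Its agreement set with that petal is $J\in\LL$. So its probability is a positive constant times $\prod_{S\subseteq R}\omega_S(m_S)$. All $m_S$ are of order $n$ and the $\omega_S$ are rational, so this is of order $\varphi_R(n)$. There are $n^{d(R)}$ such placements, and hence
\begin{equation}\label{eq:upper}
\varphi_R(n)=O(n^{-d(R)}).
\end{equation}

Now return to \eqref{eq:sun} with $m=1$. Suppose that a placement of positive probability has core $D$ and touches $j$ petals. Its agreement sets with them, $R_1,\dots,R_j\in\LL$, satisfy
\begin{equation}\label{eq:family}
R_i\supsetneq D,\qquad R_i\cap I=D,\qquad R_i\cap R_l=D\quad(i\ne l).
\end{equation}
Each $R_i$ contains a member of $\Min(D)$. By \eqref{eq:family}, these members are distinct and none is contained in $I$. Thus $\deg Q_D\le d(D)$. If $D\ne I$, then $I$ contains a further member of $\Min(D)$, so $\deg Q_D\le d(D)-1$.

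By \eqref{eq:upper}, the terms of \eqref{eq:sun} with $D\ne I$ tend to zero, and so $Q_I(k)\varphi_I(k+1)\to1$. Using \eqref{eq:upper} again, we get $\deg Q_I=d(I)$ and $\varphi_I(n)\asymp n^{-d(I)}$. In particular, \eqref{eq:family} has a solution with $D=I$ and $j=d(I)$.

Suppose that $I\ne[V]$ is meet-irreducible, that is, not the intersection of two larger members of $\LL$. The last statement forces $d(I)=1$. So all members of $\LL$ not contained in $I$ contain one common such member, and $S\cap T\subseteq I$ implies $S\subseteq I$ or $T\subseteq I$. Map each $S\in\LL$ to the set of meet-irreducible $I$ with $S\not\subseteq I$. This map is injective and takes joins to unions, as in any finite lattice. We have just shown that it takes meets to intersections. Hence $\LL$ is distributive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Networks are count sufficient by \eqref{eq:urn}. We prove the converse in four steps.

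\emph{Step 1: a partial order.} Birkhoff's theorem \citep{birkhoff} states that a finite distributive lattice is isomorphic to the lattice of down-sets of its join-irreducible elements, via $S\mapsto\{J:J\subseteq S\}$. Each join-irreducible $J\in\LL$ has a largest proper subset $J^-$ in $\LL$. Choose a view $v_J\in J\setminus J^-$. For $S\in\LL$, the set $S\cap J$ either equals $J$ or lies in $J^-$. Thus $v_J\in S$ if and only if $J\subseteq S$, and the $v_J$ are distinct.

Let $u$ be any other view, and let $S_u$ be the smallest member of $\LL$ containing $u$. Almost surely, two objects agree in view $u$ exactly when they agree in all the views $v_J$ with $J\subseteq S_u$. So $u$ can be placed at the end of a network, with these parents and $\gamma_u=0$.

Discarding such views preserves count sufficiency, because the original lists are functions of the reduced ones. We may thus assume that $[V]$ is partially ordered and that $\LL$ is its family of down-sets. Put $\bar v=\{u:u\le v\}$ and $\pa(v)=\bar v\setminus\{v\}$. We show by induction on $V$ that the prior is a network with these parents. The case $V=0$ is trivial, so let $V\ge1$.

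\emph{Step 2: a polynomial view.} We have $\Min(R)=\{\bar v:v\notin R,\ \pa(v)\subseteq R\}$. Let $e_S$ be the degree of $\omega_S$ at infinity. By Lemma \ref{lem:dist},
\[
\sum_{S\subseteq R}e_S=-d(R)=\sum_v\big(1\{\bar v\subseteq R\}-1\{\pa(v)\subseteq R\}\big),
\]
and therefore $e_S=\#\{v:\bar v=S\}-\#\{v:\pa(v)=S\}$.

The map $t\mapsto m$ is an invertible linear map, so \eqref{eq:star} is an identity of rational functions in the independent variables $m_S$. For each $T$ with $\omega_T$ not a polynomial, choose a complex pole $z_T$, of order $p_T$ say. Suppose that these sets $T$ cover $[V]$. Multiply \eqref{eq:star} by $\prod_T(m_T-z_T)^{p_T}$ and let $m_T\to z_T$ for all these $T$, keeping the other variables generic. The right side vanishes, as does every term with $R\ne[V]$. The term with $R=[V]$ does not, which is a contradiction.

The union of these sets $T$ is thus a proper down-set, and it misses some maximal view $v$. For every $S\ni v$, the function $\omega_S$ is a polynomial of degree $e_S$. Hence, for $m\ge1$,
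\[
\omega_{\bar v}(m)=cm+\beta\quad(c>0),\qquad \omega_S(m)=\kappa_S\quad(v\in S\ne\bar v).
\]

\emph{Step 3: $\kappa_S=1$.} We first check that \eqref{eq:star} now holds even if $t_{[V]}=0$, provided all central clusters are nonempty. Suppose that a placement of positive probability joins the central cluster in view $u$. Its agreement set with a member of that cluster is a down-set, so it joins the central clusters throughout $\bar u$. Hence $R(x)\in\LL$, as required.

Fix $S$ with $v\in S\ne\bar v$. Start from $t_A=0$ for $A\supseteq S$, with all other $t_A$ large. No $\bar u$ contains $S$, so the central clusters are nonempty. Add $s\mu(A,S)$ to $t_A$ for each $A\subseteq S$, where $\mu$ is the M\"obius function of $\LL$ and $0\le s\le V+1$. This makes $m_S=s$ and leaves all other $m_T$ unchanged.

Then \eqref{eq:star} reads $\omega_S(s)P(s)+Q(s)=1$, with polynomials $P$ and $Q$ of degree at most $V$ and $P(0)>0$. The values $s=1,\dots,V+1$ give $\kappa_SP+Q\equiv1$. The value $s=0$ then gives $\kappa_S=\omega_S(0)=1$.

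\emph{Step 4: summing out $v$.} Write $x=(y,x_v)$, where $y$ is a placement in the other views whose agreement sets are down-sets. The allowed values of $x_v$ are a new cluster and the $k(y)$ clusters inside the cell of $C_{\pa(v)}$ selected by $y$. By Step 3, the probability of $x$ is $g(y)\,\omega_{\bar v}(|x_v|)$, where $g(y)=\prod_{S\not\ni v}\omega_S\{n_S(y)\}>0$. Hence
\[
\sum_yg(y)\,\{1+c\,n_{\pa(v)}(y)+\beta k(y)\}=1.
\]
Apply this to two objects that agree everywhere, and then to two objects that differ only in view $v$. The only change is that $k(y)$ increases from $1$ to $2$ when $n_{\pa(v)}(y)=2$. So $\beta=0$.

Given $C$ and $y$, the choice of $x_v$ is therefore the $\CRP(1/c)$ rule inside the selected cell. The probability of $y$ is $g(y)\{1+c\,n_{\pa(v)}(y)\}$, which depends only on the counts of $y$. Multiplying over the objects shows that $C_v$ splits the cells of $C_{\pa(v)}$ by independent $\CRP(1/c)$ partitions, given the other views. The other views are count sufficient, and their agreement sets are the down-sets of $[V]\setminus\{v\}$. This completes the induction.

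The law of two objects determines $\LL$, and hence the construction in Step 1. It also determines each $\gamma_v$, because two objects that agree on $\pa(v)$ agree in view $v$ with probability $1/(1+\gamma_v)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gibbs}}

Multiplying the conditional MEPPFs of the groups and taking expectations shows that (c) implies (b). Let $\nu$ be the set of views in which a placement is new, also regarded as a $0$--$1$ vector. Under (b), the urn is
\begin{equation}\label{eq:gurn}
U(n,K,\nu)\prod_{S\ne\emptyset}\omega_S\{n_S(x)\},
\end{equation}
where $U=a(n+1,K+\nu)/a(n,K)$, $\omega_S(m)=w_S(m+1)/w_S(m)$ and $w_S(0)=1$. So (b) implies (a).

\begin{proof}[Proof that (a) implies (b)]
Write the urn as $f(\A;K)$, and note that $\nu=[V]\setminus\bigcup_iA_i$. Let $C\sqcup C'$ be the union of two configurations that share no cluster. Adding the objects of $C'$ one at a time shows that $\pi(C\sqcup C')/\pi(C)$ depends on $C$ only through $(n,K)$. Apply this to $C$ and to $C+x$. If $C'$ has $n'$ objects and cluster numbers $K'$, we get
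\[
f(\A\cdot\emptyset^{n'};K+K')=f(\A;K)\,h(n,K,\nu,C')
\]
for some function $h$. Any finitely many pairs $(n,K)$ can be enlarged to a common pair in this way. So the ratio $f(\A;K)/f(\B;K)$, for lists of equal length and equal $\nu$, depends only on their nonempty entries. Hence $f(\A;K)=U(n,K,\nu)g(\A)$, where $g$ ignores empty entries.

Given a placement with list $\A$, add a further object that is with it in the views in $A$ and is a singleton in the others. Exchanging the order of the two objects shows that $g(\A\cdot A)/g(\A)$ depends only on $A$, $\nu$ and the nonempty entries of $\A\cap A$.

To remove the dependence on $\nu$, replace $g(\A)$ by its value after the singletons $\{v\}$, $v\in\nu$, are appended to $\A$. By the property just proved, this multiplies $g$ by a function of $\nu$, which we absorb in $U$, and the property still holds. For $v\in\nu\setminus A$, appending $\{v\}$ now changes neither $g(\A)$, nor $g(\A\cdot A)$, nor the nonempty entries of $\A\cap A$. So we may assume that $\nu\subseteq A$, and then $\nu$ is determined by $A$ and $\A\cap A$.

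Thus $g$ satisfies \eqref{eq:trace}. Normalize it to equal $1$ at the empty list. The induction in Lemma \ref{lem:prod}, with $\LL$ the family of all subsets of $[V]$, then gives \eqref{eq:gurn}.

Put $w_S(m)=\prod_{j=0}^{m-1}\omega_S(j)$, and let $\tilde a(C)$ be $\pi(C)$ divided by the double product in \eqref{eq:gibbs}. Suppose that $\tilde a$ depends only on $K$ for $n-1$ objects. Any object can be taken last. So for $n$ objects, $\tilde a(C)$ is determined by $K$ and by the set of views in which any one given object is a singleton. We may therefore replace $C_v$ by another partition with $K_v$ clusters, provided some object is a singleton in both or in neither.

This fails only if the two sets of singletons are complementary. Neither set is $[n]$, since $K_v=n$ would make both equal to $[n]$. So each has at least two elements. Transposing a singleton and a non-singleton of the first partition then gives an intermediate partition to which the rule applies twice. Changing one view at a time shows that $\tilde a(C)=a(n,K)$.
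\end{proof}

For the remaining implication we use the fact that \eqref{eq:gurn} sums to one over $x$. When we call $\omega_S$ rational, polynomial or constant, we refer to $m\ge1$ if $|S|=1$ and to $m\ge0$ otherwise.

\begin{lemma}\label{lem:affine}
Under (b), the sets $S$ with $\omega_S$ nonconstant are disjoint. For each of them $\omega_S(m)=c_S(m+\varepsilon_S)$, where $c_S>0$, $\varepsilon_S>-1$, and $\varepsilon_S>0$ if $|S|\ge2$.
\end{lemma}

\begin{proof}
\emph{Step 1: each $\omega_T$ is rational.} Assume this for all proper supersets of $T$. Take $K_v=3$ for $v\in T$ and $K_v=1$ otherwise, so that the contingency table is an array on $\{1,2,3\}^T$. Let $m_0=1\{|T|=1\}$. Start with the entry $m_0$ at $\one=(1,\dots,1)$ and the entry $M+1$ elsewhere. Add $s\delta_2+t\delta_3$, where $0\le s,t\le M$, $\delta_j=\bigotimes_{v\in T}(e_1-e_j)$ and $e_1,e_2,e_3$ are the unit vectors. This preserves $n$ and $K$.

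All proper margins of $\delta_j$ vanish. So the probability of $x$ depends on $s$ only if $x_T\in\{1,2\}^T$, and on $t$ only if $x_T\in\{1,3\}^T$. The placements with $x_T=\one$ have total probability $\omega_T(m)F_M(m)$, where $m=m_0+s+t$. Here $F_M$ is a positive combination of products of the $\omega_S$ with $S\supsetneq T$.

Taking the mixed difference in $s$ and $t$ shows that $\omega_TF_M$ is affine on $m_0\le m\le m_0+2M$. On this range, $\omega_T$ therefore agrees with a rational function whose numerator and denominator have degrees bounded independently of $M$. For large $M$ these rational functions coincide.

\emph{Step 2: if all $\omega_S$ with $S\ni v$ are polynomials, their degrees sum to at most one.} Let view $v$ have two clusters, of sizes $m$ and $n-m$, and let each other view have one cluster. Normalization says that $h_n(m)+h_n(n-m)$ does not depend on $m$, where
\[
h_n=\sum_{J\ni v}\lambda_J(n)\,p_J,\qquad p_J=\prod_{v\in S\subseteq J}\omega_S,\qquad\lambda_J(n)>0.
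\]
For $n=2m$, the second difference of $h_n$ at $m$ therefore vanishes. Each $p_J$ has a positive leading coefficient. So it is eventually convex, and strictly so if its degree exceeds one. Taking $m$ large gives $\deg p_{[V]}\le1$.

\emph{Step 3: there are no poles.} Suppose that the family $\mathcal N$ of sets $T$ with $\omega_T$ not a polynomial is nonempty, and let $N$ be its union. For $T\in\mathcal N$, choose a pole $z_T$ of order $p_T$. Take $K_v=3$ for $v\in N$ and $K_v=k\ge3$ otherwise, with $k$ to be chosen in terms of the $\omega_S$ alone.

For fixed $n$, normalization is an identity between rational functions of the table entries, of degree bounded independently of $n$. It holds for all positive integer tables with total $n$. For large $n$ these tables contain an arbitrarily large grid, so the identity holds for complex tables with total $n$.

Let $\mathcal H$ be the affine space of such tables with $n_T(\one)=z_T$ for all $T\in\mathcal N$. The linear forms $n_R(\one)$, $R\subseteq[V]$, are linearly independent. They are also invariant under exchanging the labels $2$ and $3$ in any one view. Hence a form $n_S(x)$, with $S\ne\emptyset$ and no new cluster in $x_S$, is constant on $\mathcal H$ only if $x_S=\one$ and $S\in\mathcal N$.

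Multiply the identity by $\prod_{T\in\mathcal N}\{n_T(\one)-z_T\}^{p_T}$ and evaluate it at a generic point of $\mathcal H$. Only the terms with $x_N=\one$ survive. Cancelling their common factors leaves the polynomial identity
\begin{equation}\label{eq:res}
\sum_{x:\,x_N=\one}U(n,K,\nu)\prod_{S\not\subseteq N}\omega_S\{n_S(x)\}=0\qquad\text{on }\mathcal H.
\end{equation}

By Step 2, the nonconstant $\omega_S$ in \eqref{eq:res} are of the form $c_S(m+\varepsilon_S)$, and the sets $S\setminus N$ are disjoint. The bounds on $\varepsilon_S$ in the statement follow from $\omega_S>0$. For fixed $\nu$, the sum over $x$ is thus a positive constant times a product of at most $V$ factors
\[
n_{S\cap N}(\one)+\varepsilon_S\,k^{|S\setminus N|}.
\]
If $S\cap N=\emptyset$, this factor is positive because $n\ge k$. Otherwise $|S|\ge2$ and $\varepsilon_S>0$.

Choose a point of $\mathcal H$ with $n_R(\one)=0$ for all nonempty $R\notin\mathcal N$. Then $|n_R(\one)|\le\max_T|z_T|$ for all $R\ne\emptyset$. For large $k$, every factor is nonzero and has complex argument less than $\pi/(2V)$ in absolute value. The left side of \eqref{eq:res} then has positive real part, which is a contradiction. So all $\omega_S$ are polynomials, and Step 2 applies to every view.
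\end{proof}

\begin{proof}[Proof that (b) implies (c)]
Take as groups the sets in Lemma \ref{lem:affine} and the remaining single views. Absorb all constants into $a$. Then $\pi(C)=a(n,K)\prod_SW_S(C)$, with one factor for each group $S$. This factor is $\prod_{B\in C_S}(\varepsilon_S)^{(|B|)}$ if $|S|\ge2$. For a single view it is the Gibbs weight of index $-\varepsilon_S$ or $-\infty$.

Let $C^{(n)}$ and $K^{(n)}$ refer to the first $n$ objects. We follow the sufficiency argument of \citet{gnedin}. The sum of \eqref{eq:gurn} over placements with a given $\nu$ now depends only on $(n,K,\nu)$. So $K^{(n)}$ is a Markov chain in the filtration of $C^{(n)}$.

Put $\mathcal T_n=\sigma(K^{(m)}:m\ge n)$ and $\mathcal T=\bigcap_n\mathcal T_n$. Given $\mathcal T_n$, the law of $C^{(n)}$ is proportional to $\prod_SW_S$ on the configurations with cluster numbers $K^{(n)}$. In particular, the groups of $C^{(n)}$ are independent given $\mathcal T_m$ for all $m\ge n$. By reverse martingale convergence, they are independent given $\mathcal T$. The conditional law of a single view is exchangeable and has the same weights, so it is a Gibbs partition of the stated index.

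Consider a group $S$ with $|S|\ge2$. Write $\varepsilon=\varepsilon_S$ and $L_v=\lim_nK_v^{(n)}$ for $v\in S$. We claim that $L_v<\infty$ almost surely. Condition on the other views of $C^{(n)}$ and on $K_v^{(n)}=k\ge2$, and label the clusters of view $v$ in uniformly random order. For two labels $l\ne l'$, condition further on all the other clusters. The remaining objects are then divided between $l$ and $l'$ by independent P\'olya urns with parameters $(\varepsilon,\varepsilon)$, one in each cell of $C_{S\setminus\{v\}}$, conditioned on both labels being used.

If objects $1$ and $2$ are among these objects, they are separated with probability at least $\varepsilon/(2\varepsilon+1)$. The last conditioning can only increase this probability, because separation implies that both labels are used. Summing over the pairs $\{l,l'\}$ gives
\[
\Pr\big(1\text{ and }2\text{ are co-clustered in view }v\mid K_v^{(n)}=k\big)\le\frac{2\varepsilon+1}{\varepsilon(k-1)}.
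\]
Let $n\to\infty$ and use exchangeability. On the event $L_v=\infty$, view $v$ consists of singletons almost surely. Discreteness then proves the claim.

Given $\mathcal T_n$, and on the event that $K_v^{(n)}=L_v$ for all $v\in S$, the law of the group on $[n]$ is \eqref{eq:table} conditioned on all labels being used. Under \eqref{eq:table} that condition has probability tending to one. So given $\mathcal T$, the group is a Dirichlet table.

Finally, suppose that the prior is symmetric. The geometric mean of \eqref{eq:gibbs} over all permutations of the views is a representation in which $w_S$ depends only on $|S|$. The sets in Lemma \ref{lem:affine} are then disjoint and form a permutation-invariant family. This family is empty, consists of the single views, or is $\{[V]\}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:two}}

\begin{proof}
Suppose that, with positive probability, neither partition refines the other. By Theorem \ref{thm:gibbs}, it suffices to prove that $\pi(C)>0$ for all $C$.

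Represent a configuration by a bipartite graph. Its vertices are the rows and columns of the contingency table, and its edges are the nonzero entries. Call a graph \emph{possible} if it arises from a configuration of positive probability. By discreteness and exchangeability, every assignment of positive counts to the edges of a possible graph has positive probability. Deleting edges, together with any vertices left isolated, preserves possibility. Every possible graph extends to possible graphs with arbitrarily many rows and columns.

We first find a possible graph that contains a path with three edges, and a further edge disjoint from the middle edge of that path. By assumption, some possible graph has at least three rows, at least three columns, a row of degree at least two and a column of degree at least two. Suppose that it lacks the required structure. Then it contains edges
\[
(k,l_1),\ (k,l_2),\ (k_1,l),\ (k_2,l)
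\]
on six distinct vertices. Indeed, if there is no path with three edges, then two edges in a row and two edges in a column can never share a vertex. If there is such a path, its middle edge $(k,l)$ meets every edge, so $k$ is joined to every column and $l$ to every row.

Keep only $(k,l_1)$, $(k_1,l)$ and $(k_2,l)$, with unit counts. The placement in row $k$ and a new column has positive probability. The placement in row $k_1$ and a new column has the same counts, so it also has positive probability. It creates the required structure.

Extend this graph to a possible graph $G$ with as many rows and columns as we wish, and let $e$ be the middle edge of the path. Let $x$ be a row--column pair that is not an edge of $G$. The edges of $G$ fall into three classes: those in the row of $x$, those in its column, and those disjoint from it. All three are nonempty, the last because $x$ cannot meet every edge of the path. The same holds for $e$ relative to $G-e$, and $G-e$ has the same vertices as $G$.

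In both graphs, choose positive counts so that each class has the same large total. Then $x$ and $e$ have the same counts and the same $K$. Since $e$ has positive predictive probability, so does $x$. Thus $G+x$ is possible. Repeating the argument, the complete bipartite graph on the vertices of $G$ is possible. Every graph is contained in such a graph, which proves full support.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Bacallado et al.(2017)]{bacallado} Bacallado, S., Battiston, M., Favaro, S. and Trippa, L. (2017). Sufficientness postulates for Gibbs-type priors and hierarchical generalizations. \emph{Statist. Sci.} 32, 487--500.

\bibitem[Bailey et al.(1983)]{bailey} Bailey, R. A., Praeger, C. E., Rowley, C. A. and Speed, T. P. (1983). Generalized wreath products of permutation groups. \emph{Proc. London Math. Soc.} 47, 69--82.

\bibitem[Birkhoff(1937)]{birkhoff} Birkhoff, G. (1937). Rings of sets. \emph{Duke Math. J.} 3, 443--454.

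\bibitem[Blei et al.(2010)]{blei} Blei, D. M., Griffiths, T. L. and Jordan, M. I. (2010). The nested Chinese restaurant process and Bayesian nonparametric inference of topic hierarchies. \emph{J. ACM} 57(2).

\bibitem[Braunfeld(2016)]{braunfeld} Braunfeld, S. (2016). The lattice of definable equivalence relations in homogeneous $n$-dimensional permutation structures. \emph{Electron. J. Combin.} 23(4).

\bibitem[Camerlenghi and Favaro(2021)]{camerlenghi} Camerlenghi, F. and Favaro, S. (2021). On Johnson's ``sufficientness'' postulates for features-sampling models. arXiv:2111.02456.

\bibitem[De Blasi et al.(2015)]{deblasi} De Blasi, P., Favaro, S., Lijoi, A., Mena, R. H., Pr\"unster, I. and Ruggiero, M. (2015). Are Gibbs-type priors the most natural generalization of the Dirichlet process? \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 37, 212--229.

\bibitem[Di Maio(1995)]{dimaio} Di Maio, M. C. (1995). Predictive probability and analogy by similarity in inductive logic. \emph{Erkenntnis} 43, 369--394.

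\bibitem[Dombowsky and Dunson(2023)]{dombowsky} Dombowsky, A. and Dunson, D. B. (2023). Product centered Dirichlet processes for Bayesian multiview clustering. arXiv:2312.05365.

\bibitem[Donnelly(1986)]{donnelly} Donnelly, P. (1986). Partition structures, P\'olya urns, the Ewens sampling formula, and the ages of alleles. \emph{Theor. Popul. Biol.} 30, 271--288.

\bibitem[Fortini and Petrone(2024)]{fortini} Fortini, S. and Petrone, S. (2024). Exchangeability, prediction and predictive modeling in Bayesian statistics. arXiv:2402.10126.

\bibitem[Franzolini et al.(2023)]{franzolini} Franzolini, B., De Iorio, M. and Eriksson, J. (2023). Conditional partial exchangeability: a probabilistic framework for multi-view clustering. arXiv:2307.01152.

\bibitem[Geiger and Heckerman(1997)]{geiger} Geiger, D. and Heckerman, D. (1997). A characterization of the Dirichlet distribution through global and local parameter independence. \emph{Ann. Statist.} 25, 1344--1369.

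\bibitem[Gnedin and Pitman(2006)]{gnedin} Gnedin, A. and Pitman, J. (2006). Exchangeable Gibbs partitions and Stirling triangles. \emph{J. Math. Sci.} 138, 5674--5685.

\bibitem[Johnson(1932)]{johnson} Johnson, W. E. (1932). Probability: the deductive and inductive problems. \emph{Mind} 41, 409--423.

\bibitem[Lo(1991)]{lo} Lo, A. Y. (1991). A characterization of the Dirichlet process. \emph{Statist. Probab. Lett.} 12, 185--187.

\bibitem[Lock and Dunson(2013)]{lock} Lock, E. F. and Dunson, D. B. (2013). Bayesian consensus clustering. \emph{Bioinformatics} 29, 2610--2616.

\bibitem[Miller and Harrison(2018)]{miller} Miller, J. W. and Harrison, M. T. (2018). Mixture models with a prior on the number of components. \emph{J. Amer. Statist. Assoc.} 113, 340--356.

\bibitem[Page et al.(2022)]{page} Page, G. L., Quintana, F. A. and Dahl, D. B. (2022). Dependent modeling of temporal sequences of random partitions. \emph{J. Comput. Graph. Statist.} 31, 614--627.

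\bibitem[Regazzini(1978)]{regazzini} Regazzini, E. (1978). Intorno ad alcune questioni relative alla definizione del premio secondo la teoria della credibilit\`a. \emph{Giorn. Ist. Ital. Attuari} 41, 77--89.

\bibitem[Rigon et al.(2020)]{rigon} Rigon, T., Scarpa, B. and Petrone, S. (2020). Enriched Pitman--Yor processes. arXiv:2003.12200.

\bibitem[Sariev and Savov(2023)]{sariev} Sariev, H. and Savov, M. (2023). Sufficientness postulates for measure-valued P\'olya urn sequences. arXiv:2308.08317.

\bibitem[Wade et al.(2011)]{wade} Wade, S., Mongelluzzo, S. and Petrone, S. (2011). An enriched conjugate prior for Bayesian nonparametric inference. \emph{Bayesian Anal.} 6, 359--385.

\bibitem[Zabell(1982)]{zabell} Zabell, S. L. (1982). W. E. Johnson's ``sufficientness'' postulate. \emph{Ann. Statist.} 10, 1090--1099.

\end{thebibliography}
\end{document}
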